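# Learning on Hypergraphs with Convex Semialgebraic Difference Penalties: Almost-Linear Time or as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which regularizers allow fast semi-supervised learning on hypergraphs. Each hyperedge carries a convex penalty that depends only on differences of vertex values, and each vertex carries a soft label and an interval constraint. The answer is governed by one inequality, δ-submodularity, which relaxes the property behind the confidence intervals of Zhang, Hu, Tang and Chan.

For δ-submodular penalties of rank $k$ given by evaluation oracles, a randomized algorithm solves instances of size $N$ in $N^{1+o(1)}\mathrm{poly}(k/\delta)$ operations, provided that the data and the inverse accuracy are quasi-polynomially bounded. Conversely, if a fixed semialgebraic penalty is not δ-submodular for any $\delta>0$, then solving its instances to inverse-polynomial accuracy is as hard as general sparse, polynomially bounded linear programming. This gives a decidable dichotomy for all finite families of convex difference penalties that are semialgebraic over $\mathbb Q$.

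## 1. Introduction

Semi-supervised learning on a hypergraph extends a few known labels to all vertices by minimizing a sum of penalties, one for each hyperedge. Agarwal et al. (2006) observed that several early penalties amount to replacing the hyperedge by a clique. Hein et al. (2013) therefore proposed the squared range of the values in a hyperedge.

Zhang et al. (2017) extended this to directed hyperedges, using the penalty $([\max_{u\in T}f_u-\min_{v\in H}f_v]^+)^2$. Their program can have many minimizers, and they called the range of $f_u$ over all minimizers the *confidence interval* of $u$. They proved that the upper endpoints of these intervals together form a minimizer, as do the lower endpoints. Separately, they gave a subgradient method for solving the program.

We show that the two subjects of their paper are linked. For convex semialgebraic penalties, a stable form of their structural property is the dividing line between almost-linear time and the hardness of linear programming.

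**Partial Submodularity.** Write $|d|$ for the coordinatewise absolute value of a vector $d$. For $0<\delta\le1$, we call a function $\varphi$ *δ-submodular* if
$$\varphi(x+\delta|d|)+\varphi(x-\delta|d|)\le\varphi(x+d)+\varphi(x-d)\qquad\text{for all }x,d.\tag{1}$$
The vectors $x\pm|d|$ are the coordinatewise maximum and minimum of $x\pm d$. Thus the case $\delta=1$ is ordinary submodularity, in the form used for nonlinear Beurling–Deny criteria (Puchert, 2025). For smaller δ, we move only part of the way from the average towards the maximum and the minimum.

**Example.** On a hyperedge with four vertices and mean value $\bar x$, consider
$$\varphi_1(x)=\Big(\sum_i(x_i-\bar x)^2\Big)^2,\qquad \varphi_2(x)=\sum_i(x_i-\bar x)^4 .$$
These are symmetric convex quartics within a factor 4 of each other, and neither is submodular. In Section 2 we check that $\varphi_1$ satisfies (1) with $\delta=1/\sqrt3$, while $\varphi_2$ satisfies it for no δ. Hence high-accuracy learning with $\varphi_1$ takes almost-linear time, whereas such an algorithm for $\varphi_2$ would solve all polynomially bounded sparse linear programs in almost-linear time.

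**Our Contributions.** Throughout, penalties are convex and are unchanged when a constant is added to all values. The formal statements are Theorems 2.1 and 2.2.

**1. Confidence Intervals beyond Submodularity.** In Section 3, we show that (1), for any $\delta>0$, makes both confidence vectors optimal. We also show that it allows near-optimality on a hyperedge to be certified by one interval for each pair of its vertices.

**2. Almost-Linear Time Method.** In Section 4, we minimize any sum of δ-submodular penalties of rank $k$ with $N^{1+o(1)}\mathrm{poly}(k/\delta)$ arithmetic operations and evaluations, for quasi-polynomially bounded data and inverse accuracy. The penalties need not be smooth, homogeneous or semialgebraic.

**3. Hardness in All Remaining Semialgebraic Cases.** In Section 5, we show that a semialgebraic penalty violating (1) for every δ encodes general linear programs with a logarithmic increase in size. The reduction uses weights, soft labels, interval constraints on vertices, and inverse-polynomial accuracy.

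**Earlier Work.** The closest algorithms treat particular submodular penalties. Chen et al. (2022) solve edge-separable convex flow problems, which correspond to rank two, in almost-linear time. Yoshida (2026) obtains almost-linear time for the squared range on undirected hyperedges of any size. Axiotis et al. (2021) reduce sums of Lovász extensions of bounded rank to maximum flow.

For broader classes, there are polynomial-time algorithms (Fujii et al., 2018), methods whose cost depends on conditioning (Li et al., 2018; Ameranis et al., 2023), and near-linear bounds on oracle calls rather than time (Dong et al., 2022).

Our notion of hardness follows Kyng & Zhang (2017) and Ding et al. (2022), who treat specific structured problems. Classifying all families of local costs by an inequality such as (1) is in the spirit of valued constraint satisfaction (Thapper & Živný, 2016), where the boundary is between polynomial time and NP-hardness.

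## 2. Preliminaries

A *penalty* of rank $r$ is a convex function $\varphi:\mathbb R^r\to\mathbb R$ with $\varphi(x+t\mathbf 1)=\varphi(x)$ for all $x,t$. It is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients. We write $[t]^+=\max\{t,0\}$, and $\vee,\wedge$ for the coordinatewise maximum and minimum.

In a hypergraph $(V,E)$, each hyperedge $e$ is a tuple of between 2 and $k$ distinct vertices. It has a weight $w_e>0$ and a penalty $\varphi_e$. Each vertex $u$ has a soft label $f_u^*$ of weight $\mu_u\ge0$, and a nonempty compact interval $I_u$. We consider the program
$$\min\ \Phi(f):=\sum_{e\in E}w_e\varphi_e(f_e)+\sum_{u\in V}\mu_u(f_u-f_u^*)^2\quad\text{subject to } f_u\in I_u\ \ \forall u\in V.\tag{CP}$$
A hard label is an interval consisting of one point. The *size* is $N=|V|+\sum_e|e|$. The optimal value is $\Phi_{\min}$, and the set of minimizers is OPT. A feasible $f$ is *ε-optimal* if $\Phi(f)\le\Phi_{\min}+\varepsilon$.

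An instance is *$U$-bounded* if it comes with a number $R\in[1,U]$ such that $I_u\subseteq[-R,R]$, $\mu_u,|f^*_u|\le U$, and $|w_e\varphi_e|\le U$ on $[-3R,3R]^e$. In our algorithm, an *operation* is a real arithmetic operation or one evaluation of a penalty. *Quasi-polynomial* means at most $\exp(\log^C N)$ for a fixed $C$.

**Theorem 2.1 (Almost-Linear Time)** *Suppose that an instance is $U$-bounded, that its penalties are δ-submodular for a given δ, and that $U/(\varepsilon\delta)$ is quasi-polynomial, where $0<\varepsilon\le\frac12$. Then a randomized algorithm finds an ε-optimal solution with high probability in $N^{1+o(1)}\mathrm{poly}(k/\delta)$ operations.*

For a given δ, define the partial maximum and partial minimum
$$f\oplus g=\tfrac12(f+g)+\tfrac\delta2|f-g|,\qquad f\ominus g=\tfrac12(f+g)-\tfrac\delta2|f-g|.$$

**Definition 2.1 (Stability)** *A family of penalties is stable if there is $\delta\in(0,1]$ with the following property. In every instance over the family and for every $\varepsilon\ge0$, if $f$ and $g$ are ε-optimal, then $f\oplus g$ and $f\ominus g$ are $2\varepsilon$-optimal.*

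The problem $\mathrm{LP}(Z,Q,\zeta)$, for $Q\ge2$ and $0<\zeta\le1$, is as follows. The input is an integer matrix $A$ with $Z$ nonzero entries and no zero row or column, and an integer vector $b$. All entries have magnitude at most $Q$. We are promised that $Ax\le b$ has a solution with $\|x\|_\infty\le Q$, and must find $x$ with $Ax\le b+\zeta\mathbf 1$.

**Theorem 2.2 (Dichotomy)** *Let $\mathcal P$ be a fixed finite family of semialgebraic penalties.*

*(a) $\mathcal P$ is stable if and only if each member is δ-submodular for some $\delta>0$. This condition is decidable.*

*(b) If $\mathcal P$ is stable, then ε-optimal solutions of its instances can be found with high probability in $N^{1+o(1)}$ operations, whenever $1/\varepsilon$ and the magnitudes of the data are quasi-polynomial.*

*(c) If $\mathcal P$ is not stable, then $\mathrm{LP}(Z,Q,\zeta)$ reduces, in time $Z\,\mathrm{polylog}(ZQ/\zeta)$, to finding an ε-optimal solution of one instance over $\mathcal P$ of size $O(Z\log Q)$. The instance has rational data, and $1/\varepsilon$ and all numerators and denominators are at most $\mathrm{poly}(ZQ/\zeta)$.*

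**Special Cases.** For convex functions, (1) is preserved when δ decreases. It is also preserved by nonnegative sums and pointwise limits.

1. **Directed Hypergraphs.** Every penalty of rank two is submodular. For values in $[-R,R]$, the term $\frac w2([\max_Tf-\min_Hf]^+)^2$ is the minimum over two new values $a,b\in[-R,R]$ of
$$\tfrac w2([a-b]^+)^2+2wR\sum_{u\in T}[f_u-a]^++2wR\sum_{v\in H}[b-f_v]^+.$$
So Theorem 2.1 covers the program of Zhang et al. (2017) with $k=2$, whatever the sizes of the hyperedges. Yoshida (2026) uses a similar lifting.

2. **Approximately Graphical Hessians.** Suppose that φ is $C^2$, and that for every $x$ there is a weighted graph Laplacian $L_x$ with $L_x\preceq\nabla^2\varphi(x)\preceq\delta^{-2}L_x$. Since $|d|^\top L_x|d|\le d^\top L_xd$, we have
$$(d+\delta|d|)^\top\nabla^2\varphi\,(d-\delta|d|)\ge0$$
everywhere. Integrating over the parallelogram with vertices $x\pm d$ and $x\pm\delta|d|$ gives (1). The Hessian of $\varphi_1$ lies between one and three times a multiple of the complete graph's Laplacian, so $\delta=1/\sqrt3$ works. However, $\partial_1\partial_2\varphi_1=4$ at $(1,1,-1,-1)$, so $\varphi_1$ is not submodular.

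3. **Unstable Penalties.** For $\varphi_2$, take $x=(1,-1,0,0)$ and $d=(0,0,\delta,-\delta)$. The right side of (1) is $4+4\delta^4$, and the left side is at least $4+6\delta^4$. The standard deviation of three values also violates (1) for every δ, at $x=d=(-1,0,1)$.

**Log-Concave Densities.** Both sides of the dichotomy use the following facts.

**Lemma 2.1** *Let $F$ be convex and continuous on a convex body of dimension at most $k$, and $+\infty$ outside it. Let $c$ and Σ be the mean and covariance of the density proportional to $e^{-F}$, and put $\|h\|=(h^\top\Sigma^{-1}h)^{1/2}$.*

*(a) If $\|h\|\le1/9$, then $F(c+h)\le\min F+2k$.*

*(b) If $F(c+h)\le\min F+T$, then $\|h\|\le8(k+T)$.*

*(c) Suppose $r:=(z^\top\Sigma z)^{1/2}\le1/2$. Then the mean $c'$ and covariance $\Sigma'$ for $F-\langle z,\cdot\rangle$ satisfy $\|c'-c\|\le2r$ and $\Sigma'\succeq\Sigma/4$.*

**Proof:** We may assume $c=0$ and $\Sigma=I$.

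An isotropic log-concave density $p$ in dimension $n$ satisfies $p(h)\ge2^{-9n\|h\|}p(0)$ for $\|h\|\le1/9$ (Lovász & Vempala, 2007, Theorem 5.14). It also satisfies $p(0)\ge e^{-n}\max p$ (Fradelizi, 1997). These give (a).

For (b), let $h\neq0$ and $\lambda=1/(2k+2T)$. Convexity gives $F((1-\lambda)x+\lambda h)\le F(x)+\lambda T$. So the map $x\mapsto(1-\lambda)x+\lambda h$ multiplies the probability of a set by at least $(1-\lambda)^ke^{-\lambda T}\ge1/2$. By Chebyshev's inequality, the halfspace $\langle x,h\rangle/\|h\|\ge-2$ has probability at least $3/4$. Hence the halfspace $\langle x,h\rangle/\|h\|\ge\lambda\|h\|-2$ has probability at least $3/8$. Chebyshev's inequality now forces $\lambda\|h\|\le4$.

For (c), the function $z\mapsto\log\int e^{\langle z,x\rangle-F(x)}dx$ has gradient $c'$ and Hessian $\Sigma'$. It is self-concordant (Bubeck & Eldan, 2015), so its Hessian at $tz$, for $t\in[0,1]$, lies between $(1-tr)^2I$ and $(1-tr)^{-2}I$ (Nesterov & Nemirovskii, 1994). Integrating gives $\|c'-c\|\le r/(1-r)$. ■

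**Challenges Ahead.**

- For $\delta<1$, inequality (1) gives no direct bound on the value at $f\vee g$, so the usual uncrossing arguments are unavailable. We uncross in the norm of Lemma 2.1 instead.
- A violation of (1) need not produce an exact linear relation among minimizers. For instance, $\varphi_2$ is strictly convex modulo constants. We extract approximate relations, and use semialgebraicity to bound their cost.

## 3. Confidence Intervals under Partial Submodularity

Following Zhang et al. (2017), the *confidence vectors* $\vec m$ and $\vec M$ have coordinates $m_u=\min_{f\in\mathrm{OPT}}f_u$ and $M_u=\max_{f\in\mathrm{OPT}}f_u$.

### 3.1. Properties of Confidence Vectors

**Lemma 3.1 (Confidence Vectors Remain Optimal)** *Suppose that all penalties are δ-submodular. If $f$ and $g$ are ε-optimal, then $f\oplus g$ and $f\ominus g$ are $2\varepsilon$-optimal. Moreover, $\vec m$, $\vec M$ and their convex combinations are optimal.*

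**Proof:** Both $f\oplus g$ and $f\ominus g$ lie between $f\wedge g$ and $f\vee g$, so they are feasible. Convex functions of one variable satisfy (1). Therefore
$$\Phi(f\oplus g)+\Phi(f\ominus g)\le\Phi(f)+\Phi(g),$$
which proves the first claim.

Now let $f,g\in\mathrm{OPT}$, and define
$$C=\{(s,t)\in[0,1]^2:\ (f\wedge g)+s[f-g]^++t[g-f]^+\in\mathrm{OPT}\}.$$
This set is compact and convex, and contains $(1,0)$ and $(0,1)$. It is closed under ⊕, because $[f-g]^+$ and $[g-f]^+$ have disjoint supports.

The function $h(s)=\max\{t:(s,t)\in C\}$ is concave and nonincreasing, with $1-s\le h(s)\le1$. Let $s\in(0,1)$ be a point where $h$ is differentiable. Applying ⊕ to the points $(s\pm\eta,h(s\pm\eta))$ gives $h(s+\delta\eta)\ge h(s)-o(\eta)$, so $h'(s)\ge0$. Hence $h=1$ on $(0,1)$, and $(1,1)\in C$ by compactness.

Thus $f\vee g\in\mathrm{OPT}$. The vector $\vec M$ is the maximum of $|V|$ optimal solutions, so it is optimal. The argument for $\vec m$ is symmetric, and OPT is convex. ■

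### 3.2. Confidence Intervals inside a Hyperedge

Fix a hyperedge $e$ with a δ-submodular penalty φ, a number $\beta>0$, and a vector $z\in\mathbb R^e$ with $z\perp\mathbf 1$, which we call the *tilt*. Let
$$X_e=\{x\in\mathbb R^e:\max x-\min x\le2R\}.$$
Set $F(x)=\beta\varphi(x)-\langle z,x\rangle$ on $X_e$, and $F=+\infty$ elsewhere. The set $X_e$ is convex and closed under ∨ and ∧. Hence $F$ is shift-invariant and satisfies (1).

Consider the density proportional to $e^{-F}$ on $X_e\cap\mathbf 1^\perp$. Let $c$ be its mean, and let $\sigma_{uv}$ be the standard deviation of $x_u-x_v$. Put
$$K=360k/\delta,\qquad\kappa=18k^4K^3.$$

**Lemma 3.2 (Pairwise Intervals Certify a Hyperedge)** *If $x\in\mathbb R^e$ satisfies*
$$|(x_u-x_v)-(c_u-c_v)|\le\sigma_{uv}/\kappa\qquad\text{for all distinct }u,v\in e,$$
*then $F(x)\le\min F+2k$.*

**Proof:** Extend the norm of Lemma 2.1 to a seminorm on $\mathbb R^e$ that vanishes on $\mathbf 1$. Then $\sigma_{uv}=\max\{d_u-d_v:\|d\|\le1\}$.

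**(a) Absolute Values.** Suppose $\|d\|=1/9$. Lemma 2.1(a) gives $F(c\pm d)\le\min F+2k$. By (1), $F(c+\delta|d|)\le\min F+4k$, so Lemma 2.1(b) gives $\delta\big\||d|\big\|\le40k$. By homogeneity, $\big\||d|\big\|\le K\|d\|$ for all $d$. Consequently,
$$\big\|[d-t\mathbf 1]^+\big\|\le K\|d\|\qquad\text{for all } d\in\mathbb R^e,\ t\in\mathbb R.\tag{2}$$

**(b) Separating a Pair.** Every vector $d$ is a constant plus fewer than $k$ *layers* $\theta\mathbf 1_S$. Here $S$ is an upper level set of $d$, and θ is the gap between the consecutive values of $d$ at that level. Each layer is the difference of two vectors of the form in (2), so its norm is at most $2K\|d\|$.

Apply this to a vector with $\|d\|=1$ and $d_u-d_v=\sigma_{uv}$. Some layer separating $u$ from $v$ has $\theta\ge\sigma_{uv}/k$. We obtain a set $S_{uv}$ that contains $u$ but not $v$, with
$$\|\mathbf 1_{S_{uv}}\|\le2kK/\sigma_{uv}.$$

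**(c) Combining the Sets.** The indicator of an intersection of $j\le k$ sets $S_i$ is $[\sum_i\mathbf 1_{S_i}-(j-1)\mathbf 1]^+$. By (2), its norm is at most $kK\max_i\|\mathbf 1_{S_i}\|$. The same bound holds for unions, since taking complements preserves the seminorm.

Suppose now that $|d_u-d_v|\le\sigma_{uv}$ for all pairs, and let $\theta\mathbf 1_S$ be a layer of $d$. Then $\sigma_{uv}\ge\theta$ for all $u\in S$ and $v\notin S$. As in the cut approximation of Devanur et al. (2013), write
$$S=\bigcup_{u\in S}\bigcap_{v\notin S}S_{uv}.$$
It follows that $\theta\|\mathbf 1_S\|\le2k^3K^3$. Summing over the layers gives $\|d\|\le2k^4K^3=\kappa/9$.

Taking $d=\kappa(x-c)$ yields $\|x-c\|\le1/9$, and Lemma 2.1(a) finishes the proof. ■

## 4. Almost-Linear Time Method via Dynamic Clique Expansion

We prove Theorem 2.1. Each hyperedge is replaced by a clique whose arcs carry the intervals of Lemma 3.2. If one vector satisfies all the intervals, it is nearly optimal. Otherwise some cycle witnesses the conflict, and we change the tilts along it.

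Optimizing by cycles with lazily updated lengths is the method of Chen et al. (2022). Our potential is the conjugate form of the entropic barrier of Bubeck & Eldan (2015). Approximating each local term by a graph also has a linear precedent in Boman et al. (2008).

### 4.1. The Algorithm

**Removing the Vertex Terms.** Absorb $w_e$ into $\varphi_e$. By convexity and $U$-boundedness, Φ is Λ-Lipschitz in each coordinate on $[-2R,2R]^V$, for some $\Lambda=\mathrm{poly}(N,U)$. Add a ground vertex $o$. Replace the soft label and the interval of each vertex $u$ by a hyperedge $(u,o)$ with penalty
$$\mu_u(t-f_u^*)^2+\Lambda\,\mathrm{dist}(t,I_u),\qquad t=f_u-f_o.$$
Finally, restrict every hyperedge $e$ to $X_e$.

A solution of the new program can be shifted so that $f_o=0$ and then clipped to the intervals, without increasing its value. So the two programs are equivalent. From now on, $\Phi=\sum_e\varphi_e$ has at most $N$ terms. All are δ-submodular, and $|\varphi_e|\le W$ on $X_e$ for some $W=\mathrm{poly}(N,U)$ with $W\ge1$.

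**The Clique Graph.** For each $e$ and each pair $\{u,v\}\subseteq e$, create an arbitrarily oriented arc $a=(u,v)$, owned by $e$. There are at most $kN$ arcs. A *circulation* is a real vector $y$ on the arcs with $\sum_{a=(u,v)}y_a(\mathbf 1_u-\mathbf 1_v)=0$.

The algorithm works in phases, each with a fixed β. A phase starts from tilts $z_e^0$ with $\sum_ez^0_e=0$, and maintains a circulation $y$. The current tilts are
$$z_e=z_e^0+\sum_{a=(u,v)\text{ owned by }e}y_a(\mathbf 1_u-\mathbf 1_v),$$
so $\sum_ez_e=0$ always holds. Let $F_e=\beta\varphi_e-\langle z_e,\cdot\rangle$, as in Section 3.2. For an arc $a=(u,v)$ of $e$, let $g_a^*$ and $\sigma_a$ be the mean and standard deviation of $x_u-x_v$ under the corresponding density.

We use three published tools.

**Tool 1: Minimum-Ratio Cycles.** This is the fully dynamic data structure of Chen et al. (2024), together with the dynamic-tree bookkeeping used there and in Chen et al. (2022) to apply the cycles it finds.

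Consider a multigraph with $n$ arcs, gradients $g_a$, lengths $\ell_a>0$, and parameters $q,\tau\in(0,1)$. Assume that $|g_a|$, $\ell_a$, $1/\ell_a$, $1/q$ and $1/\tau$ are always quasi-polynomial in $n$. Write $\|\ell\Delta\|_1=\sum_a\ell_a|\Delta_a|$. For some $\gamma=n^{o(1)}$ with $\gamma\ge1$, a deterministic data structure maintains a circulation $y$, initially zero, under the following operations.

- *Read* a value $y_a$, or *update* the gradient and length of an arc.
- *Step.* One possible outcome is a certificate that $\langle g,\Delta\rangle\ge-\gamma q\|\ell\Delta\|_1$ for all circulations Δ. Otherwise the structure adds to $y$ a circulation Δ with $\langle g,\Delta\rangle=-q\tau$ and $\|\ell\Delta\|_1\le\tau$. It then reports arcs to be updated, including every arc whose flow has changed by more than $\tau/\ell_a$ since its last update.

In $t$ steps, at most $n^{o(1)}t$ arcs are reported. Initialization takes $n^{1+o(1)}$ time, and each operation takes amortized $n^{o(1)}$ time.

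**Tool 2: Sampling** (Lovász & Vempala, 2006; 2007). Suppose that a convex body of dimension at most $k$ lies between given concentric balls of radii 1 and Ω, and that a convex function $F$ varies by at most Ω on it. Given membership and evaluation oracles, one can sample within total variation distance $p$ of the density proportional to $e^{-F}$ in $\mathrm{poly}(k,\log(\Omega/p))$ operations.

**Tool 3: Shortest Paths** (Bernstein et al., 2022). A feasible system of $n$ difference constraints with integer bounds of magnitude at most $C$ can be solved with high probability in $O(n\,\mathrm{polylog}(n)\log (2C))$ time.

**Refreshing a Hyperedge.** Set
$$q=\frac1{12\gamma\kappa},\qquad\tau=\frac q{16k^2}.$$
To *refresh* $e$, we read its current tilt and update all its arcs so that
$$\sigma_a\le\ell_a\le2\sigma_a,\qquad|g_a-g_a^*|\le q\sigma_a/8.\tag{3}$$
The fourth central moment of a one-dimensional log-concave variable is at most a constant times its squared variance. So medians of sample means and sample variances achieve (3) with probability $1-p$, using $O(q^{-2}\log(k/p))$ fresh samples.

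> **Algorithm 1** Dynamic Clique Expansion
>
> 1. Set $\beta\leftarrow1/W$, and $z^0_e\leftarrow0$ for all $e$.
> 2. Set $y\leftarrow0$, refresh all hyperedges, and initialize Tool 1.
> 3. Call Step until it returns a certificate. After each other call, refresh every hyperedge that owns a reported arc.
> 4. If $\beta<2kN/\varepsilon$, set $z_e^0\leftarrow2z_e$ for all $e$, set $\beta\leftarrow2\beta$, and go to Line 2.
> 5. Return $f$ with $|f_u-f_v-g_a|\le2\gamma q\ell_a$ for all arcs $a=(u,v)$.

### 4.2. Analysis

Assume for now that every refresh achieves (3). For $x$ uniform on $X_e\cap\mathbf 1^\perp$, define
$$P=\sum_e\log\mathbb E\,e^{-F_e(x)},\qquad B=-\sum_e\min F_e.$$
Clearly $P\le B$. Evaluating each $F_e$ at an optimal solution and using $\sum_ez_e=0$ gives
$$B\ge-\beta\Phi_{\min}.\tag{4}$$
We also have, for every $\lambda\in(0,1)$,
$$P\ge(1-\lambda)B-N\big(\lambda\beta W+k\log(1/\lambda)\big).\tag{5}$$
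To see this, restrict each integral to the copy of $X_e\cap\mathbf 1^\perp$ shrunk by the factor λ towards a minimizer of $F_e$. Then apply convexity and Jensen's inequality. Here $\mathbb EF_e\le\beta W$, because $X_e$ is symmetric about the origin.

**Lemma 4.1 (Progress)** *Throughout a phase, including along the segment traversed by each step, $|g_a-g_a^*|\le q\ell_a/4$ and $\ell_a\le4\sigma_a$. Each step that changes $y$ decreases $P$ by at least $3q\tau/4$.*

**Proof:** Use bars for the values at the last refresh of $e$. Before a step, each arc of $e$ satisfies $\ell_a|y_a-\bar y_a|\le\tau$. The step itself has total length at most τ. Hence, along the step,
$$\big((z_e-\bar z_e)^\top\bar\Sigma_e(z_e-\bar z_e)\big)^{1/2}\le\sum_{a\text{ owned by }e}\bar\sigma_a|y_a-\bar y_a|\le k^2\tau=q/16.$$
Lemma 2.1(c) gives $|g_a^*-\bar g_a^*|\le q\bar\sigma_a/8$ and $\sigma_a\ge\bar\sigma_a/2$. Together with (3), these prove the first claim.

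Since $\partial P/\partial y_a=g_a^*$, a step changes $P$ by at most $\langle g,\Delta\rangle+\frac q4\|\ell\Delta\|_1\le-\frac34q\tau$. ■

**Lemma 4.2 (End of a Phase)** *When Step returns a certificate, the system $|f_u-f_v-g_a|\le\gamma q\ell_a$ is feasible. Moreover, every $f$ satisfying the weaker system in Line 5 obeys*
$$\beta\Phi(f)+B\le2kN.\tag{6}$$

**Proof:** A negative cycle in this system of difference constraints would give a circulation with $\langle g,\Delta\rangle+\gamma q\|\ell\Delta\|_1<0$. The certificate excludes this.

If $f$ satisfies the system in Line 5, then Lemma 4.1 gives
$$|f_u-f_v-g_a^*|\le3\gamma q\ell_a\le12\gamma q\sigma_a=\sigma_a/\kappa.$$
By Lemma 3.2, $F_e(f_e)\le\min F_e+2k$ for every $e$. In particular, $f_e\in X_e$. Summing over $e$ cancels the tilts and gives (6). ■

**Proof of Theorem 2.1:** Put $L=\log(NU/\varepsilon)$. There are $O(L)$ phases. By (4) and (6), the output satisfies $\Phi(f)\le\Phi_{\min}+2kN/\beta\le\Phi_{\min}+\varepsilon$.

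**(a) Number of Steps.** Every phase starts with $B+\beta\Phi_{\min}\le4kN$. In the first phase, this follows from $\beta W=1$ and $z_e=0$. At the end of any phase, (6) bounds this quantity by $2kN$, and Line 4 doubles it.

So $P+\beta\Phi_{\min}$ starts each phase at no more than $4kN$. By (4), (5) with $\lambda=1/(2+\beta W)$, and $|\Phi_{\min}|\le NW$, it is always at least $-O(kNL)$. By Lemma 4.1, a phase has
$$O\big(kNL/(q\tau)\big)=N^{1+o(1)}\mathrm{poly}(k/\delta)$$
steps. Tool 1 gives a bound of the same form on the number of reported arcs, and hence on the number of refreshes.

**(b) Sizes of the Numbers.** Since $P$ decreases within a phase, (5) with $\lambda=1/2$ gives $B\le e^{O(L)}$ at all times. Evaluating $F_e$ at $R\,\mathrm{sign}(z_e)$ gives $-\min F_e\ge R\|z_e\|_1-\beta W$. Hence $\|z_e\|_1\le e^{O(L)}$, and $F_e$ varies by at most $\Omega=e^{O(L)}$ on $X_e$. Thus Tool 2 applies, and a refresh costs $N^{o(1)}\mathrm{poly}(k/\delta)$ operations.

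Clearly $|g_a^*|,\sigma_a\le2R$. For a lower bound on $\sigma_a$, shrink $X_e$ by the factor $1/\Omega$ towards a minimizer of $F_e$. On the resulting set, $F_e\le\min F_e+1$, and $x_u-x_v$ ranges over an interval of length $4R/\Omega$. Lemma 2.1(b) gives $4R/\Omega\le16(k+1)\sigma_a$. So the hypotheses of Tool 1 hold.

**(c) Output and Failure Probability.** For Line 5, round the bounds of the feasible system in Lemma 4.2 outwards, to a common grid of spacing $\gamma q\min_a\ell_a$. Then apply Tool 3.

Each refresh uses fresh randomness, and its cost depends polylogarithmically on the inverse of its failure probability. A union bound over the refreshes counted in (a) shows that all of them achieve (3) with high probability. ■

## 5. Hardness for Unstable Penalties

Fix a penalty φ of rank $k$ that is not δ-submodular for any $\delta>0$. We show that one hyperedge can approximately enforce a linear equation in three variables.

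**Definition 5.1 (Addition Gadget)** *Let $0<\xi<1$. A ξ-gadget consists of three distinguished coordinates, named 1, 2, 3, and parameters $w>0$, $c_0\in\mathbb R$ and $x,t,b\in\mathbb R^k$ with $t_1t_2t_3\ne0$. For $s\in[-1,1]^k$, put $f_j=x_j+t_js_j$ and $G(s)=w\varphi(f)-\langle b,f\rangle+c_0$. We require the following.*

*(G1) $G(s)\ge0$ for all $s\in[-1,1]^k$.*

*(G2) Every $(s_1,s_2,s_3)\in[-1,1]^3$ with sum zero extends to some $s\in[-1,1]^k$ with $G(s)\le\xi$.*

*(G3) If $G(s)\le1$, then $|s_1+s_2+s_3|\le\xi$.*

### 5.1. Constructing the Gadget

**Lemma 5.1 (Gadgets Exist)** *For every $\xi\in(0,1)$, the penalty φ has a ξ-gadget.*

**Proof:** Put $T=2k/\xi$ and $\rho=(3+216(k+T))/\xi$. Choose δ with $1/(9\delta)>160k\rho^k$.

**(a) A Norm That Absolute Values Expand.** Let $x,d$ violate (1) for this δ, and put
$$D(h)=\varphi(x+h)+\varphi(x-h)-2\varphi(x).$$
Then $D(\delta|d|)>D(d)\ge0$. Let $\beta=5k/D(\delta|d|)$, and take $R>\|x\|_\infty+\|d\|_\infty$.

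On the cube $[-R,R]^k$, consider $F=\beta\varphi-\langle z,\cdot\rangle+\text{const}$, normalized so that $\min F=0$. Choose $z$ so that the density proportional to $e^{-F}$ has mean $x$. Such a $z$ is obtained by minimizing $\log\int e^{\langle z,x'-x\rangle-\beta\varphi(x')}dx'$, which is coercive in $z$ because $x$ is interior to the cube. Let $\|\cdot\|$ be the norm of Lemma 2.1. Part (a) of that lemma gives $F(x)\le2k$.

For $h=d$ and for $h=\|d\|_\infty\mathbf 1$, we have
$$F(x+h)+F(x-h)=2F(x)+\beta D(h)\le9k.$$
By Lemma 2.1(b), both vectors have norm at most $80k$. For $h=\delta|d|$, the same sum is at least $5k$. So Lemma 2.1(a) shows that $p:=|d|$ satisfies $\|p\|>1/(9\delta)$.

**(b) A Minimal Set of Coordinates.** This step is a quantitative analogue of the argument of Baker & Pixley (1975) on relations determined by their binary projections. For $J\subseteq[k]$, let
$$\nu(J)=\min\{\|h\|:h_J=p_J\}.$$
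On any two coordinates, $p$ agrees with a vector $\alpha d+\alpha'\mathbf 1$ having $|\alpha|\le1$ and $0\le\alpha'\le\|d\|_\infty$. This follows by taking a chord of the absolute value function. Thus $\nu(J)\le160k$ when $|J|\le2$, whereas $\nu([k])>160k\rho^k$.

Take an inclusion-minimal $J$ with $\nu(J)>160k\rho^{|J|}$. Then $|J|\ge3$, and $\nu(J\setminus\{i\})\le\nu(J)/\rho$ for all $i\in J$. Name three elements of $J$ as 1, 2, 3. Rescale $p$ so that $\nu(J)=\rho/27$.

For $i=1,2,3$, choose $h^i$ with $\|h^i\|\le1/27$ that agrees with $p$ on $J\setminus\{i\}$. Put $t_i=p_i-h^i_i$. By duality for the quotient norm, there is a vector $a$ supported on $J$ such that $\langle a,p\rangle=\rho/27$ and $|\langle a,h\rangle|\le\|h\|$ for all $h$. Since $a_it_i=\langle a,p-h^i\rangle$, we get
$$|a_it_i-\rho/27|\le1/27.\tag{7}$$
In particular, $t_i\ne0$.

**(c) The Gadget.** Let $f_i=x_i+t_is_i$ for $i=1,2,3$. Fix $f_j=x_j$ for the other $j\in J$. For $j\notin J$, let $f_j=Rs_j$. Define $G=F(f)/T$.

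Suppose that $s_1,s_2,s_3\in[-1,1]$ have sum zero, and put $h=-\sum_{i\le3}s_ih^i$. Then $h_i=t_is_i$ for $i\le3$, and $h_j=0$ for the other $j\in J$. Moreover, $\|h\|\le1/9$. By Lemma 2.1(a), $x+h$ lies in the cube and $F(x+h)\le2k$. This proves (G2). It also shows that $x_i\pm t_i\in[-R,R]$. So every $f$ allowed by the gadget lies in the cube, and (G1) holds.

Finally, if $G(s)\le1$, then Lemma 2.1(b) gives
$$\Big|\sum_{i\le3}a_it_is_i\Big|=|\langle a,f-x\rangle|\le8(k+T).$$
By (7), $|s_1+s_2+s_3|\le(3+216(k+T))/\rho=\xi$, which is (G3). ■

**Lemma 5.2 (Gadgets Are Small)** *Suppose that φ is also semialgebraic. For every sufficiently small power of two ξ, one can compute in $\mathrm{polylog}(1/\xi)$ time a function*
$$\widetilde G(s)=w\varphi(f)+\sum_j(\lambda f_j^2-b_jf_j)+c_0,\qquad f_j=x_j+t_js_j,$$
*that is within ξ of some ξ-gadget $G$ on $[-1,1]^k$. Here $w,\lambda>0$ and $t_1t_2t_3\neq0$. All parameters are rational, with numerators and denominators at most $\mathrm{poly}(1/\xi)$.*

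**Proof:** A ξ-gadget is also a gadget for every larger ξ. So a single choice of distinguished coordinates works for all ξ.

We use three standard facts (Basu et al., 2006). First-order formulas over the reals define semialgebraic sets. A semialgebraic function of one variable grows at most polynomially at infinity. A point of a nonempty semialgebraic set, defined by a fixed number of polynomials of fixed degree and dimension, can be approximated in time polynomial in the coefficient length and the number of bits requested.

Define the *magnitude* of a gadget as the largest absolute value among its parameters, $1/w$, and $1/t_1,1/t_2,1/t_3$. Conditions (G1)–(G3) are first-order. So the infimum of the magnitudes of ξ-gadgets is a semialgebraic function of $1/\xi$, and it is finite by Lemma 5.1. Hence gadgets of magnitude at most $\xi^{-C}$ exist for a constant $C$. We can approximate one to $O(\log(1/\xi))$ bits in the stated time.

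The maximum of $|\varphi|$ on a ball grows polynomially with the radius. By convexity, so does its Lipschitz constant. Therefore rounding the parameters to multiples of $\xi^{C'}$ and taking $\lambda=\xi^{C'}$ changes $G$ by at most ξ, if the integer constant $C'$ is large enough. ■

After completing squares, $\widetilde G$ is, up to an additive constant, an instance of (CP) with one hyperedge.

### 5.2. Proof of the Dichotomy

**Proof of Theorem 2.2:**

**Part (a).** If each member of $\mathcal P$ satisfies (1) for some δ, then the smallest of these values works for all members. Lemma 3.1 gives stability.

Conversely, suppose that some member satisfies (1) for no δ. Given δ, take the instance $\widetilde G$ with $\xi<\min\{\delta,1/9\}$. Two of $t_1,t_2,t_3$ have the same sign, say $t_1$ and $t_2$. By (G1) and (G2), the triples $(1,-1,0)$ and $(-1,1,0)$ extend to $3\xi$-optimal solutions $f$ and $g$.

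The triple of $f\oplus g$ is $\pm(\delta,\delta,0)$. By (G3), its value exceeds $1-\xi$, while the optimum is at most $2\xi$. So $f\oplus g$ is not $6\xi$-optimal, and $\mathcal P$ is not stable.

The existence of δ satisfying (1) is a first-order sentence over the reals, and is therefore decidable.

**Part (b).** Here $k$ and δ are constants. Semialgebraic penalties grow polynomially, so the instance is $U$-bounded for a quasi-polynomial $U$. Theorem 2.1 applies.

**Part (c).** By (a), some $\varphi\in\mathcal P$ satisfies the hypotheses of Lemma 5.2.

*From inequalities to additions.* We first use binary expansion, as in Itai (1978) and Ding et al. (2022). Put $Y=ZQ^2$. Introduce variables for the numbers $x_j/Y$, for their doublings $2^ix_j/Y$ with $2^i\le Q$, for the negatives of these, and for the partial sums that form each $(Ax)_r/Y$.

Using a variable fixed to zero, each negation, doubling or addition is expressed by at most two equations of the form $v+v'+v''=0$. Restrict all variables to $[-1,1]$, and require the variable for $(Ax)_r/Y$ to be at most $b_r/Y$. There are $O(Z\log Q)$ equations, and the promised solution of $Ax\le b$ makes this system feasible.

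Suppose that an assignment respects the intervals and violates each equation by at most η. The error after $i$ doublings is $O(2^i\eta)$, so the error in each row sum is $O(ZQ\eta)$. The corresponding $x$ therefore satisfies
$$Ax\le b+O(Z^2Q^3\eta)\mathbf 1.\tag{8}$$

*Separating the positions.* Replace each variable $v$ by three copies $v^1,v^2,v^3$ with the same interval, and use copy $i$ only in position $i$ of an equation. To tie the copies together, introduce new variables $r,r'\in[-1,1]$ and the equations
$$v^1+0+r=0,\qquad0+v^2+r=0,\qquad v^1+r'+0=0,\qquad0+r'+v^3=0.$$
Each 0 on a left side is a new variable fixed to zero. Every variable now occurs in only one position. Let $n=O(Z\log Q)$ be the number of equations. If each is violated by at most ξ, then the copies $v^1$ violate each original equation by at most $5\xi$.

*The hypergraph.* Take $\widetilde G$ from Lemma 5.2. A variable in position $i$ becomes a vertex. Its value and its interval are mapped by the gadget's affine map $s\mapsto x_i+t_is$. Each equation becomes a hyperedge on its three vertices and $k-3$ new vertices, which receive the intervals prescribed by the gadget. The objective is the sum of the $n$ copies of $\widetilde G$. Up to an additive constant, this is an instance of (CP) of size $O(n)$.

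By (G2), the minimum of this sum is at most $2n\xi$. At any ξ-optimal solution, the copies of $G$ therefore sum to at most $(3n+1)\xi$. Suppose $\xi\le1/(3n+1)$. By (G1), each copy is then at most 1. By (G3), each equation is violated by at most ξ.

Choose ξ to be a power of two of order $(\zeta/(ZQ))^C$, for a sufficiently large constant $C$, and set $\varepsilon=\xi$. By (8) with $\eta=5\xi$, we recover $x$ with $Ax\le b+\zeta\mathbf 1$. The bounds on the data and on the time of the reduction follow from Lemma 5.2. ■

## References

Agarwal, S., Branson, K., and Belongie, S. Higher order learning with graphs. In *ICML*, 2006.

Ameranis, K., Chen, A., DePavia, A., Orecchia, L., and Tani, E. Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians. arXiv preprint, 2023.

Axiotis, K., Karczmarz, A., Mukherjee, A., Sankowski, P., and Vladu, A. Decomposable submodular function minimization via maximum flow. In *ICML*, 2021.

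Baker, K. A. and Pixley, A. F. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143, 1975.

Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

Bernstein, A., Nanongkai, D., and Wulff-Nilsen, C. Negative-weight single-source shortest paths in near-linear time. In *FOCS*, 2022.

Boman, E. G., Hendrickson, B., and Vavasis, S. Solving elliptic finite element systems in near-linear time with support preconditioners. *SIAM Journal on Numerical Analysis*, 46, 2008.

Bubeck, S. and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*, 2015.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

Chen, L., Kyng, R., Liu, Y. P., Meierhans, S., and Probst Gutenberg, M. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *STOC*, 2024.

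Devanur, N. R., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. On the approximation of submodular functions. arXiv preprint, 2013.

Ding, M., Kyng, R., and Zhang, P. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *ICALP*, 2022.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *NeurIPS*, 2022.

Fradelizi, M. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69, 1997.

Fujii, K., Soma, T., and Yoshida, Y. Polynomial-time algorithms for submodular Laplacian systems. arXiv:1803.10923, 2018.

Hein, M., Setzer, S., Jost, L., and Rangapuram, S. S. The total variation on hypergraphs – learning on hypergraphs revisited. In *NIPS*, 2013.

Itai, A. Two-commodity flow. *Journal of the ACM*, 25, 1978.

Kyng, R. and Zhang, P. Hardness results for structured linear systems. In *FOCS*, 2017.

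Li, P., He, N., and Milenkovic, O. Quadratic decomposable submodular function minimization. In *NeurIPS*, 2018.

Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

Nesterov, Y. and Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Puchert, S. Nonlinear Beurling–Deny criteria. arXiv:2502.03691, 2025.

Thapper, J. and Živný, S. The complexity of finite-valued CSPs. *Journal of the ACM*, 63, 2016.

Yoshida, Y. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

Zhang, C., Hu, S., Tang, Z. G., and Chan, T-H. H. Re-revisiting learning on hypergraphs: confidence interval and subgradient method. In *ICML*, 2017.
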